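\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,bm,booktabs,tabularx,mdframed}

\newcommand{\arrowcloak}{\textit{ArrowCloak}}
\newcommand{\arrowmatch}{\textit{ArrowMatch}}
\newcommand{\attackname}{\textit{ArrowRevelio}}
\newcommand{\tp}{^{\top}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\hP}{\widehat P}
\newcommand{\hu}{\widehat{\bm u}}
\newcommand{\bheading}[1]{\par\vspace{2pt}\noindent\textbf{#1}}
\newtheorem{theorem}{Theorem}

\begin{document}

\title{Comparing Products, Not Directions: A Short Proof of Permutation Recovery against ArrowCloak}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\arrowcloak{} protects model weights on an untrusted accelerator by scaling
their columns, adding multiples of one secret vector, and permuting the
result. Liu et al.\ broke the scheme with \attackname{}, which estimates the
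secret direction, projects it out, and matches columns to a public checkpoint
by cosine similarity. They proved that the matching is exact under a margin
condition. Their argument passes through an angle bound, a planar projector
computation, and a stability lemma for normalized vectors.

We give a short, self-contained proof that uses none of these three
components. Suitably scaled, the true and estimated mask projectors both
approximate the observed Gram matrix. They therefore give almost the same
projected inner products, and one scalar inequality turns inner products into
cosines. The proof needs no extra hypothesis and lowers the required margin
from $8\sqrt{\kappa}$ to $4\kappa$, where $\kappa$ is a normalized
residual-to-mask ratio. The same guarantee holds for masks of any known rank.
\end{abstract}

\section{Introduction}

A model that runs on a customer's device exposes its weights to whoever
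controls the hardware. A trusted execution environment (TEE) can hide them,
but is slow at large matrix products. Systems in the line of
Slalom~\cite{slalom} hand those products to an untrusted GPU, and must then
disguise any private weights that the GPU sees.

Wang et al.~\cite{arrows} showed with \arrowmatch{} that scaling and
permutation are a poor disguise, since a fine-tuned column still points
roughly where its public counterpart does. Their defense, \arrowcloak{}, also
adds a multiple of a shared mask vector to every column. Liu et
al.~\cite{revelio} observed that a singular value decomposition reveals this
vector's direction, and built the \attackname{} attack on that observation.

The main guarantee of~\cite{revelio}, developed in its Section~V and
Appendix~A, is exact recovery of the hidden permutation. Its Theorem~1 says
that recovery succeeds when each matching margin exceeds twice the error in
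the attacker's scores. That implication is one inequality, which we keep. The
work lies in bounding the score error, which leads to the explicit condition
\begin{equation}
  \mu_i>\frac{8}{\rho}\sqrt{\frac{2\delta}{\lambda}}
  \qquad\text{for all } i,
  \label{eq:original}
\end{equation}
in the notation of Table~\ref{tab:notation}. To reach it, Liu et al.\ follow
the error from one geometric object to the next. They bound the angle to the
mask direction with Rayleigh quotients, convert that angle to a projector norm
in an adapted basis, bound the movement of each normalized projected column,
and then exchange the two arguments of each cosine in turn.

In this paper, we work with inner products throughout. Our starting point is
that Eq.~\eqref{eq:original} reads $\mu_i>8\sqrt\kappa$, with
\begin{equation}
  \kappa=\frac{2\delta}{\lambda\rho^2}.
  \label{eq:kappa}
\end{equation}
We show that $\kappa$ bounds the error in every projected inner product, once
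the columns are suitably scaled. Squared lengths are inner products too, so
this one bound controls both the numerator and the denominator of a cosine. A
bilinear estimate loses a second factor of $1/\rho$. We can afford the loss
because comparing both projectors directly with the Gram matrix removes the
square root.

We know of no other proof of the guarantee. The two estimates that we combine
are of standard types, credited in Section~\ref{sec:related}, and we prove
both in full. Our contributions are as follows.
\begin{itemize}
  \item We prove the permutation-recovery theorem, including
  Eq.~\eqref{eq:original}, from the spectral theorem and the triangle and
  Cauchy--Schwarz inequalities.
  \item The same proof shows that a margin above $4\kappa$ suffices. Whenever
  Eq.~\eqref{eq:original} can hold, this threshold is at most one eighth of
  the original.
  \item We give an explicit guarantee for rank-$r$ masks, a case
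  that~\cite{revelio} treats in outline.
\end{itemize}
The entire proof of the theorem is in Section~\ref{sec:proof}.

\section{ArrowCloak and the Recovery Attack}
\label{sec:background}

We first recall the defense, the attack, and the quantities in the guarantee,
all as in~\cite{revelio}. We write $\norm{\cdot}$ for the Euclidean and
spectral norms and $\norm{\cdot}_F$ for the Frobenius norm.

\begin{table}[t]
\caption{Quantities in the recovery guarantee.}
\label{tab:notation}
\centering
\footnotesize
\begin{tabularx}{\columnwidth}{@{}lX@{}}
\toprule
\textbf{Symbol} & \textbf{Meaning}\\
\midrule
$\bm u,\ \hu$ & True and estimated unit mask directions\\
$P,\ \hP$ & Projectors that remove these directions\\
$\lambda,\ \delta$ & Mask strength ($\lambda_{\mathrm{mask}}$ in~\cite{revelio}) and residual norm\\
$\rho$ & Least fraction of a column's length kept by $P$\\
$S^\star_{ij},\ S_{ij}$ & Oracle and attacker cosine scores\\
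$\mu_i,\ \epsilon_i$ & Oracle margin and score error in row $i$\\
\bottomrule
\end{tabularx}
\end{table}

\subsection{The Exposed Weights}

Let $W_{\mathrm{pre}},W_{\mathrm{vic}}\in\mathbb R^{d\times n}$, with
$d,n\ge2$, be the public and private weights. \arrowcloak{} releases
\[
  W_{\mathrm{obf}}=(X+\bm v\bm q\tp)\Pi,
  \qquad X=W_{\mathrm{vic}}D_1,
\]
where $D_1$ is a positive diagonal matrix and the permutation matrix $\Pi$
sends column $i$ to position $\pi(i)$.

Let $J=I-\frac1n\bm1\bm1\tp$ be the centering matrix, and put
$\widetilde X=XJ$ and $\widetilde{\bm q}=J\bm q$. Assume that $\bm v$ and
$\widetilde{\bm q}$ are nonzero, and set
\[
  \bm u=\bm v/\norm{\bm v},
  \qquad
  \lambda=\norm{\widetilde{\bm q}}^2\norm{\bm v}^2.
\]
Since $J$ commutes with $\Pi$, we have
$W_{\mathrm{obf}}J=(\widetilde X+\bm v\widetilde{\bm q}\tp)\Pi$. The Gram
matrix of the centered release is therefore
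\begin{equation}
  G=(W_{\mathrm{obf}}J)(W_{\mathrm{obf}}J)\tp=\lambda\bm u\bm u\tp+R,
  \label{eq:gram}
\end{equation}
where
$R=\widetilde X\widetilde X\tp+\widetilde X\widetilde{\bm q}\bm v\tp
+\bm v\widetilde{\bm q}\tp\widetilde X\tp$. Put $\delta=\norm R$.

\subsection{Matching Projected Columns}

\bheading{The attack.}
Write $\bm a_i$ for the columns of $W_{\mathrm{pre}}$ and $\bm b_j$ for those
of $W_{\mathrm{obf}}$. \attackname{} takes any unit leading eigenvector $\hu$
of $G$ and computes
\[
  \hP=I-\hu\hu\tp,
  \qquad
  S_{ij}=\cos(\hP\bm a_i,\hP\bm b_j),
\]
where $\cos(\bm x,\bm y)=\ip{\bm x}{\bm y}/(\norm{\bm x}\norm{\bm y})$. It
returns a permutation $\sigma$ that maximizes
\begin{equation}
  \sum_{i=1}^n S_{i,\sigma(i)}.
  \label{eq:assignment}
\end{equation}

\bheading{The oracle.}
An attacker who knew $\bm u$ would instead use
\[
  P=I-\bm u\bm u\tp,
  \qquad
  S^\star_{ij}=\cos(P\bm a_i,P\bm b_j).
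\]
For these scores to be defined, $P$ must annihilate no column in
$\mathcal W=\{\bm a_1,\dots,\bm a_n,\bm b_1,\dots,\bm b_n\}$. Thus
\[
  \rho=\min_{\bm w\in\mathcal W}\frac{\norm{P\bm w}}{\norm{\bm w}}>0.
\]
The margin and the score error in row $i$ are
\[
  \mu_i=S^\star_{i,\pi(i)}-\max_{j\ne\pi(i)}S^\star_{ij},
  \qquad
  \epsilon_i=\max_j|S_{ij}-S^\star_{ij}|.
\]

\section{Recovery Guarantees and Their Limits}
\label{sec:analysis}

We now prove the guarantee for the rank-one scheme. We then extend it to
higher rank and describe its limits.

\subsection{Recovery of the Hidden Permutation}
\label{sec:proof}

Below, condition~(i) gives Theorem~1 of~\cite{revelio}, condition~(iii) is its
explicit form in Eq.~\eqref{eq:original}, and condition~(ii) is the
improvement.

\begin{mdframed}
\begin{theorem}[Permutation recovery]
\label{thm:main}
Let $\kappa=2\delta/(\lambda\rho^2)$. If $\kappa<1$, then all scores $S_{ij}$
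are defined and $\epsilon_i\le2\kappa$ for all $i$. Moreover, $\pi$ is the
unique maximizer of Eq.~\eqref{eq:assignment} under any one of these
conditions:
\begin{itemize}
  \item[(i)] the scores are defined and $\mu_i>2\epsilon_i$ for all $i$;
  \item[(ii)] $\mu_i>4\kappa$ for all $i$;
  \item[(iii)] $\mu_i>8\sqrt\kappa$ for all $i$.
\end{itemize}
\end{theorem}
\end{mdframed}

\begin{IEEEproof}
\textbf{Projectors.}
Let $\ell_1\ge\dots\ge\ell_d\ge0$ be the eigenvalues of $G$. Taking norms in
Eq.~\eqref{eq:gram} gives $|\ell_1-\lambda|\le\delta$. The plane of the top
two eigenvectors contains a unit vector $\bm z\perp\bm u$, so
$\ell_2\le\bm z\tp G\bm z=\bm z\tp R\bm z\le\delta$. Hence
$\widehat R=G-\lambda\hu\hu\tp$, whose eigenvalues are
$\ell_1-\lambda,\ell_2,\dots,\ell_d$, has norm at most $\delta$, and
\begin{equation}
  \norm{\hP-P}=\norm{\widehat R-R}/\lambda\le2\delta/\lambda.
  \label{eq:projectors}
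\end{equation}

\bheading{Scores.}
Suppose $\kappa<1$. Keeping $P$ and $\hP$ fixed, divide each
$\bm w\in\mathcal W$ by $\norm{P\bm w}$, which changes no cosine. Now
$\norm{P\bm w}=1$ and $\norm{\bm w}\le1/\rho$, so for all
$\bm x,\bm y\in\mathcal W$,
\begin{equation}
  \bigl|\ip{\hP\bm x}{\hP\bm y}-\ip{P\bm x}{P\bm y}\bigr|
  =\bigl|\bm x\tp(\hP-P)\bm y\bigr|\le\kappa.
  \label{eq:products}
\end{equation}
The case $\bm x=\bm y$ places $\norm{\hP\bm x}^2$ in $[1-\kappa,1+\kappa]$.
Thus the scores are defined, and the geometric mean
$N=\norm{\hP\bm a_i}\norm{\hP\bm b_j}$ lies in the same interval. The case
$(\bm x,\bm y)=(\bm a_i,\bm b_j)$ reads $|NS_{ij}-S^\star_{ij}|\le\kappa$.
Since $|S_{ij}|\le1$,
\begin{equation}
  |S_{ij}-S^\star_{ij}|\le|1-N|+|NS_{ij}-S^\star_{ij}|\le2\kappa.
  \label{eq:scores}
\end{equation}

\bheading{Assignment.}
Because $\mu_i\le2$, each of (ii) and (iii) forces $\kappa<1$. Hence (iii)
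implies (ii), and (ii) implies (i) by Eq.~\eqref{eq:scores}. Under (i), every
permutation $\sigma\ne\pi$ satisfies
\[
  \sum_i\bigl(S_{i,\pi(i)}-S_{i,\sigma(i)}\bigr)
  \ge\sum_{i:\,\sigma(i)\ne\pi(i)}(\mu_i-2\epsilon_i)>0,
\]
so $\pi$ is the unique maximizer.
\end{IEEEproof}

\subsection{Rank-$r$ Extension}

The mask enters the proof only through Eq.~\eqref{eq:projectors}, so that is
the only estimate to revisit at higher rank. Let
$W_{\mathrm{obf}}=(X+BC\tp)\Pi$, where $B\in\mathbb R^{d\times r}$ has
orthonormal columns, $r<d$, and $\Lambda=C\tp JC$ has least eigenvalue
$\lambda>0$. With $G$ the centered Gram matrix, put $R=G-B\Lambda B\tp$ and
$\delta=\norm R$. An attacker who knows $r$ collects $r$ orthonormal leading
eigenvectors of $G$ in $\widehat B$. Set $P=I-BB\tp$ and
$\hP=I-\widehat B\widehat B\tp$, and define the other quantities as before.

\begin{mdframed}
\textbf{Proposition (Rank-$r$ Recovery).}
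With these definitions, Eq.~\eqref{eq:projectors} and Theorem~\ref{thm:main}
hold with the same constants.
\end{mdframed}

\begin{IEEEproof}
The span of the top $r+1$ eigenvectors contains a unit vector $\bm z$ with
$B\tp\bm z=\bm0$. Therefore
$\norm{\hP G}=\ell_{r+1}\le\bm z\tp R\bm z\le\delta$. The identity
$B=(G-R)B\Lambda^{-1}$ then gives
\[
  s:=\norm{\hP B}\le2\delta/\lambda.
\]
Also $\norm{P\widehat B}=s$, because both squared norms equal $1-\tau^2$,
where $\tau$ is the least singular value of the square matrix
$\widehat B\tp B$. For any $\bm x$, the two terms on the right of
\[
  (\hP-P)\bm x=\hP BB\tp\bm x-\widehat B\widehat B\tp P\bm x
\]
are orthogonal, with norms at most $s\norm{B\tp\bm x}$ and $s\norm{P\bm x}$.
Since $\norm{B\tp\bm x}^2+\norm{P\bm x}^2=\norm{\bm x}^2$, we obtain
$\norm{\hP-P}\le s$. The score and assignment steps apply unchanged.
\end{IEEEproof}

\subsection{Limits of the Guarantee}

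The conditions in Theorem~\ref{thm:main} are sufficient, and the attack may
succeed without them. They can be demanding, because a strong mask also makes
$\rho$ small:
\[
  \rho^2\norm{W_{\mathrm{obf}}}_F^2
  \le\norm{PW_{\mathrm{obf}}}_F^2
  =\norm{PX}_F^2\le\norm X_F^2.
\]
Appendix~\ref{app:extra} improves the dependence on $\rho$. We ran no
experiments, and we do not claim that the margin conditions hold on the
workloads of~\cite{revelio}. Like the original theorem, ours concerns the
permutation and does not bound the error of the reconstructed weights.

\section{Related Work}
\label{sec:related}

The closest work is that of Liu et al.~\cite{revelio}. The attack, the
decomposition in Eq.~\eqref{eq:gram}, the quantities in
Table~\ref{tab:notation}, and the final comparison of margins with score
errors are theirs. Our contribution is the route from that decomposition to
the score bound.

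Later attacks treat different settings. Zhou et al.~\cite{collapse} combine
several obfuscated views of one matrix to attack a family of schemes that
includes \arrowcloak{}. Yang et al.~\cite{factor} exploit mask factors reused
across layers, with the released and public tensors already aligned. Outside
security, Chen et al.~\cite{laps} analyze linear assignment after projection
onto an estimated low-rank signal subspace.

Subspace bounds that are linear in the perturbation are
classical~\cite{davis,yu}, and we claim no novelty for
Eq.~\eqref{eq:projectors}. Our eigenvalue estimates are cases of Weyl's
inequality~\cite{weyl}. Comparing the true and estimated signals through the
observed matrix is a standard device for the truncated SVD; see Eq.~(2) of
Luo, Han, and Zhang~\cite{luo}. Our bound on $\norm{\hP B}$ is the
spectral-norm case of their Theorem~5 and follows their argument. Estimates
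like Eq.~\eqref{eq:scores} are familiar from the study of correlation
coefficients, for example Lemma~3 of Harris and Drton~\cite{harris}.

\section{Conclusion}

The permutation-recovery guarantee for \attackname{} follows from one bound on
projected inner products. That bound holds because the true and estimated mask
signals both lie within $\delta$ of the observed Gram matrix. The proof needs
no angles, adapted basis, or normalization lemma, and it gives exact recovery
under a weaker margin condition.

\section*{Ethics Considerations}

This paper analyzes an attack that is already public and leaves its algorithm
unchanged. No models, user data, or deployed systems were involved.

\begin{thebibliography}{11}

\bibitem{slalom}
F.~Tram\`er and D.~Boneh, ``Slalom: Fast, verifiable and private execution of
neural networks in trusted hardware,'' in \emph{ICLR}, 2019.

\bibitem{arrows}
P.~Wang \emph{et al.}, ``Game of Arrows: On the (in-)security of weight
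obfuscation for on-device TEE-shielded LLM partition algorithms,'' in
\emph{USENIX Security Symposium}, 2025.

\bibitem{revelio}
B.~Liu, J.~Ouyang, H.~Xu, V.~Q. Ulitzsch, P.~Yu, Y.~Zhao, and M.~Li, ``Hiding
directions, leaking structure: Breaking ArrowCloak through low-rank
structure,'' arXiv:2608.21615, 2026.

\bibitem{collapse}
H.~Zhou, C.~Li, Y.~Pang, K.~Xu, M.~Xu, and Z.~Liu, ``Understanding the
security boundary of obfuscation-based on-device LLM protection,''
arXiv:2609.10117, 2026.

\bibitem{factor}
H.~Yang \emph{et al.}, ``Factor reuse leaks: Recovering TEE-shielded models
from obfuscated weights,'' arXiv:2612.26319, 2026.

\bibitem{laps}
S.~Chen, S.~Jiang, Z.~Ma, G.~P. Nolan, and B.~Zhu, ``One-way matching of
datasets with low rank signals,'' arXiv:2204.13858, 2022.

\bibitem{davis}
C.~Davis and W.~M. Kahan, ``The rotation of eigenvectors by a perturbation.
III,'' \emph{SIAM J. Numer. Anal.}, vol.~7, pp.~1--46, 1970.

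\bibitem{yu}
Y.~Yu, T.~Wang, and R.~J. Samworth, ``A useful variant of the Davis--Kahan
theorem for statisticians,'' \emph{Biometrika}, vol.~102, pp.~315--323, 2015.

\bibitem{weyl}
H.~Weyl, ``Das asymptotische Verteilungsgesetz der Eigenwerte linearer
partieller Differentialgleichungen,'' \emph{Math. Ann.}, vol.~71,
pp.~441--479, 1912.

\bibitem{luo}
Y.~Luo, R.~Han, and A.~R. Zhang, ``A Schatten-$q$ low-rank matrix perturbation
analysis via perturbation projection error bound,'' arXiv:2008.01312, 2020.

\bibitem{harris}
N.~Harris and M.~Drton, ``PC algorithm for Gaussian copula graphical models,''
arXiv:1207.0242, 2012.

\end{thebibliography}

\appendices

\section{Direction Recovery and Score Stability}
\label{app:extra}

Theorem~\ref{thm:main} uses nothing in this appendix. For readers who also
want the direction, projector, and score estimates that~\cite{revelio} obtains
along the way, we derive them here in sharper form. Consider the rank-one
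scheme, and let $\eta=\norm{\hP-P}$ and $\theta=\arccos|\hu\tp\bm u|$.

\bheading{Direction and projector error.}
The symmetric matrix $\hP-P$ has rank at most two and trace zero, so any
nonzero eigenvalues it has are $\pm\eta$. Its square has trace
$2-2(\hu\tp\bm u)^2=2\sin^2\theta$. With Eq.~\eqref{eq:projectors}, this gives
\[
  \sin\theta=\eta\le\min\{1,2\delta/\lambda\}\le\sqrt{2\delta/\lambda}.
\]

\bheading{Growth with width.}
Assume the scaling hypotheses of~\cite{revelio}:
$\norm{\widetilde{\bm q}}^2=\Theta(n)$, $\norm{\bm v}^2=\Omega(n)$, and
$\norm X_F^2=O(n)$. As calculated there, $\lambda=\Omega(n^2)$, and the
formula for $R$ gives
\[
  \frac\delta\lambda
  \le\frac{\norm X_F^2}{\lambda}+\frac{2\norm X_F}{\sqrt\lambda}
  =O(n^{-1/2}).
\]
Hence $\sin\theta=O(n^{-1/2})$, improving the rate $O(n^{-1/4})$
of~\cite{revelio}.

\bheading{Dependence on $\rho$.}
Suppose $t=\eta/\rho<1$. Liu et al.\ show $\epsilon_i\le4t$ by following each
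projected column separately. Measuring its movement as an angle gives $2t$.
Indeed, $\norm{\hP\bm w-P\bm w}\le t\norm{P\bm w}$ for $\bm w\in\mathcal W$.
So $\ip{\hP\bm w}{P\bm w}>0$, and $P\bm w$ is within $t\norm{P\bm w}$ of the
line spanned by $\hP\bm w$. The angle between them is thus at most
$\arcsin t$. By the triangle inequality on the sphere,
$\alpha=\arccos S_{ij}$ and $\alpha^\star=\arccos S^\star_{ij}$ differ by at
most $2\arcsin t$. Therefore
\[
  |S_{ij}-S^\star_{ij}|\le2\sin\frac{|\alpha-\alpha^\star|}{2}\le2t.
\]
Consequently, recovery is also exact when $\mu_i>8\delta/(\lambda\rho)$ for
all $i$. By Eq.~\eqref{eq:projectors}, this condition gives $4t<\mu_i\le2$, so
$t<1$ and condition~(i) holds.

\end{document}
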